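\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A threshold of $2\ln m$ for the common variable problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bL_1,\dots,\bL_m$ be Laplacians on one vertex set, in the broad sense of positive semi-definite matrices whose kernel is the constants. A common variable is a mean zero unit vector that minimizes the largest of the $m$ normalized energies. Coifman, Marshall and Steinerberger showed that it can be found by maximizing an eigenvalue, provided that this eigenvalue is simple. We determine what is possible without this assumption. The eigenvalue always approximates the optimum within a factor $(2+o(1))\ln m$, and we prove that approximating it within $(2-\varepsilon)\ln m$ is NP-hard. The same threshold holds for every rational power $\alpha>1$ of the ordinary graph Laplacian. It follows that the Nemirovski--Roos--Terlaky relaxation for quadratic maximization over ellipsoids is optimal unless $\mathrm{P}=\mathrm{NP}$, and that the width of $m$ points is NP-hard to approximate within $\sqrt{(2-\varepsilon)\ln m}$.
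\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction}
When the same objects are measured in $m$ different ways, each measurement gives a graph on these objects, and each graph gives an energy that is small on slowly varying functions. A function whose $m$ energies are all small describes a feature shared by all the measurements. Coifman, Marshall and Steinerberger \cite{cms} call the best such function a common variable. Their minimax theorem identifies it as an eigenvector of a convex combination of the Laplacians, under the hypothesis that the first nontrivial eigenvalue of every such combination is simple. This paper determines how well any efficient method can do when that hypothesis is dropped.

\subsection{Motivating example}\label{example}
Take three vertices and join each pair by an edge of weight $1/3$. For $k=1,2,3$, form $G_k$ by adding weight $K$ to the $k$-th edge. The energies of a mean zero unit vector $\bx$ are
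$$
1+K(x_1-x_2)^2,\qquad 1+K(x_2-x_3)^2,\qquad 1+K(x_3-x_1)^2 .
$$
Their average is always $1+K$. This is the value returned by the eigenvalue method, and it is a double eigenvalue. However, the largest of the three energies is at least $1+3K/2$.

In this example we can simply search the eigenspace. With many graphs the eigenspace can have high dimension, and the obvious substitute for a search is a random vector in it. Each energy may then fluctuate like the square of a Gaussian, and the largest of $m$ such squares is about $2\ln m$ times their mean. Can a more careful method avoid this loss?

\subsection{Problem statement}
The two problems posed in \cite{cms} are to detect a commonly smooth function and to find the smoothest one. We study their quantitative forms.
\begin{itemize}
\item Within what factor can the smoothness of the common variable be estimated in polynomial time?
\item If the minimax identity is known to hold, can a nearly optimal function be found in polynomial time?
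\end{itemize}

\subsection{Related results}
He, Pados and Kressner \cite{hpk} extended the minimax theorem to embeddings in several dimensions, again under a spectral gap hypothesis. Without such a hypothesis, the problem amounts to maximizing the Euclidean norm over an intersection of $m$ centered ellipsoids. Nemirovski, Roos and Terlaky \cite{nrt} proved that the semidefinite relaxation approximates the squared norm within $O(\log m)$, and within $2\ln(2m)$ when the ellipsoids are slabs.

The known lower bounds are weaker. Brieden \cite{brieden} excluded constant factors for such norm maximization problems. Varadarajan, Venkatesh, Ye and Zhang \cite{vvyz} proved that the width of $m$ points cannot be approximated within $(\log m)^{\delta}$, for some $\delta>0$, unless NP has quasi-polynomial algorithms. This is the strongest earlier bound that we know of. When the maximum over $m$ linear forms is replaced by an $\ell^p$ norm with $p$ fixed, the optimal factor is a Gaussian moment, by Deshpande, Tulsiani and Vishnoi \cite{dtv} and Guruswami, Raghavendra, Saket and Wu \cite{grsw}.

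Our reduction combines two older ideas. From \cite{dtv,grsw} we take the use of random signs to distinguish a coordinate vector from a spread vector. From the set cover reductions of Lund and Yannakakis \cite{ly} and Feige \cite{feige} we take the idea of dividing the labels of a vertex among its neighbors. The new point is that, together, they test the consistency of the \emph{squares} of the coordinates. Squares cannot cancel, so we need none of the smoothness properties of Label Cover used in \cite{grsw}. This lets us start from the theorem of Dinur and Steurer \cite{ds} and keep the reduction polynomial.

\subsection{Preliminaries}\label{prelim}
We use the definitions of \cite{cms}. A \emph{Laplacian} is a symmetric positive semi-definite $n\times n$ matrix $\bL$ whose kernel is spanned by $\one$. Its smallest positive eigenvalue is $\lambda_1(\bL)$. Examples are the ordinary Laplacian $\bD-\bA$ of a connected weighted graph and its powers $(\bD-\bA)^\alpha$, which are proposed in \cite{cms} as alternative measures of smoothness. Let $X$ be the set of unit vectors orthogonal to $\one$, and let $T$ be the set of probability vectors in $\mathbb{R}^m$. For a collection $\cG=\{\bL_1,\dots,\bL_m\}$ with $m\ge2$, put
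$$
s_{\bL}(\bx)=\frac{\bx^\top\bL\bx}{\lambda_1(\bL)},\qquad
\bL_{\bt}=\sum_{k=1}^m t_k\frac{\bL_k}{\lambda_1(\bL_k)},
$$
and
$$
s_\cG=\min_{\bx\in X}\max_{k}s_{\bL_k}(\bx),\qquad
\lambda_\cG=\max_{\bt\in T}\lambda_1(\bL_\bt).
$$
It is shown in \cite{cms} that $\lambda_\cG\le s_\cG$, with equality under the simplicity hypothesis. The number $\lambda_\cG$ is the value of a semidefinite program, and can be computed to any fixed relative accuracy in polynomial time. We write $\bP$ for the orthogonal projection onto $\one^\perp$ and $\|\cdot\|$ for the Euclidean norm.

\subsection{Main results}
Theorem \ref{thm1} bounds the loss of the eigenvalue method. It is essentially the result of \cite{nrt}. We include a short proof that gives the constant $2$ for matrices of any rank.

\begin{theorem}[Upper bound]\label{thm1}
For every collection $\cG$ of $m$ Laplacians,
$$
\lambda_\cG\le s_\cG\le\big(2\ln m+\ln(1+2\ln m)+2\big)\lambda_\cG .
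$$
\end{theorem}

Our main result is that no polynomial time algorithm improves the leading term, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}[Common variable threshold theorem]\label{thm2}
Fix $0<\varepsilon<1$. Given a collection $\cG$ of $m$ rational Laplacians and a rational number $s$, it is NP-hard to distinguish between the cases
$$
s_\cG=\lambda_\cG=s\qquad\text{and}\qquad s_\cG\ge(2-\varepsilon)(\ln m)\,s .
$$
\end{theorem}

This answers the second question as well, since the score of a given vector can be evaluated. Even on collections that satisfy the minimax identity exactly, it is NP-hard to find a vector with score below $(2-\varepsilon)(\ln m)s_\cG$.

The matrices in Theorem \ref{thm2} are Laplacians in the sense of \S\ref{prelim}, and may have positive entries off the diagonal. The threshold is the same for powers of ordinary Laplacians.

\begin{theorem}[Powers of graph Laplacians]\label{thm3}
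Fix $0<\varepsilon<1$ and a rational $\alpha>1$. Given $m$ connected graphs with nonnegative weights on one vertex set, it is NP-hard to approximate $s_\cG$ for $\bL_k=(\bD_k-\bA_k)^\alpha$ within a factor $(2-\varepsilon)\ln m$.
\end{theorem}

For $\alpha=1$ we do not determine the threshold. We exclude constant factors, assuming the Small Set Expansion Hypothesis of Raghavendra and Steurer \cite{rs}.

\begin{theorem}[Ordinary graph Laplacians]\label{thm4}
Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log N)})$. Then no polynomial time algorithm approximates $s_\cG$ for $\bL_k=\bD_k-\bA_k$ within a constant factor.
\end{theorem}

Theorems \ref{thm1} and \ref{thm2} are proved in \S\ref{proofs}, using a covering lemma whose proof is in \S\ref{technical}. Theorems \ref{thm3} and \ref{thm4} are proved in \S\ref{graphs}.

\subsection{Convex geometry interpretation}
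The hard instances come from quadratic forms of rank one, and so they also describe polytopes and point sets. Recall that the width of a set is the least distance between two parallel hyperplanes that enclose it.

\begin{corollary}[Ellipsoids, radius and width]
Fix $0<\varepsilon<1$. When the dimension is part of the input, it is NP-hard to approximate
\begin{enumerate}[\indent 1)]
\item the maximum of $\|\bx\|^2$ over an intersection of $m$ centered ellipsoids (or even slabs) within $(2-\varepsilon)\ln m$;
\item the Euclidean radius of a centrally symmetric polytope given by $m$ inequalities within $\sqrt{(2-\varepsilon)\ln m}$;
\item the width of a centrally symmetric set of $m$ points within $\sqrt{(2-\varepsilon)\ln m}$.
\end{enumerate}
Each factor is attainable in polynomial time if $2-\varepsilon$ is replaced by $2+o(1)$.
\end{corollary}

In particular, the $O(\sqrt{\log m})$ approximation for the width of an arbitrary point set \cite{nrt,vvyz} has the optimal order.

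\section{Proof of main results}\label{proofs}
We first prove Theorem \ref{thm1}. We then prove a hardness result for linear forms, Lemma \ref{forms}, and deduce Theorem \ref{thm2} and the Corollary from it.

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
By the minimax theorem for bilinear functions on compact convex sets,
$$
\lambda_\cG=\min_{\mathbf{Z}}\max_k\frac{\tr(\mathbf{Z}\bL_k)}{\lambda_1(\bL_k)},
$$
where $\mathbf{Z}$ ranges over the positive semi-definite matrices with trace $1$ and $\mathbf{Z}\one=0$. Taking $\mathbf{Z}=\bx\bx^\top$ gives $\lambda_\cG\le s_\cG$.

Let $\sum_i z_i\boldsymbol\psi_i\boldsymbol\psi_i^\top$ be a spectral decomposition of a minimizer. Put $\bx=\sum_i\xi_i\sqrt{z_i}\,\boldsymbol\psi_i$, where the $\xi_i$ are independent uniform signs. Then $\bx\in X$, and
$s_{\bL_k}(\bx)=\lambda_\cG\,\boldsymbol\xi^\top\mathbf{B}_k\boldsymbol\xi$
for a positive semi-definite matrix $\mathbf{B}_k$ of trace at most $1$. If $\mathbf{g}$ is a standard Gaussian vector and $0<\beta<1/2$, then
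$$
\E e^{\beta\boldsymbol\xi^\top\mathbf{B}_k\boldsymbol\xi}
=\E e^{\sqrt{2\beta}\,\boldsymbol\xi^\top\mathbf{B}_k^{1/2}\mathbf{g}}
\le\E e^{\beta\mathbf{g}^\top\mathbf{B}_k\mathbf{g}}
=\det(\mathbf{I}-2\beta\mathbf{B}_k)^{-1/2}\le(1-2\beta)^{-1/2}.
$$
Summing over $k$ and using Jensen's inequality gives
$$
\E\max_k\boldsymbol\xi^\top\mathbf{B}_k\boldsymbol\xi\le\frac{2\ln m-\ln(1-2\beta)}{2\beta}.
$$
With $\kappa=2\ln m$ and $2\beta=\kappa/(1+\kappa)$, the right side is at most $\kappa+\ln(1+\kappa)+2$.
\end{proof}

\subsection{Selectors}
Let $R$ be a large power of $4$, and let $M=R^8$. For an $M\times M$ real array $y=(y_{ij})$, define the \emph{mass} of row $i$ by
$$
\rho_i=\frac1M\sum_{j=1}^M y_{ij}^2 .
$$
The array is \emph{spread} if the rows of mass at most $R^{-3}$ have total mass at least $1-9/R$. A \emph{selector} is a linear form that takes at most one entry from each row, with a sign:
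$$
\varphi(y)=\sum_{i\in I}\pm y_{i,j(i)},\qquad I\subseteq\{1,\dots,M\}.
$$
If $y$ has a single nonzero row, with entries $\pm1$, then its total mass is $1$ and $|\varphi(y)|\le1$ for every selector. A spread array of the same mass behaves like a Gaussian.

\begin{lemma}[Covering lemma]\label{cover}
In time $e^{O(R^2)}$ one can construct a family $\mathcal{F}$ of at most $\exp(R^2/2+o(R^2))$ selectors such that, uniformly over all spread arrays $y$,
$$
\max_{\varphi\in\mathcal{F}}\varphi(y)\ge R-o(R).
$$
\end{lemma}

The reduction maps a vector linearly to polynomially many arrays. A satisfying assignment will give only arrays with one nonzero row. If there is no good assignment, every vector on which the forms are small will give a spread array.

\subsection{Hardness for linear forms}
We use two published results. A \emph{Label Cover} instance is a bipartite graph with sides $U$ and $W$, two alphabets $\Gamma$ and $\Sigma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e=(u,w)$. A labeling $\sigma$ assigns elements of $\Gamma$ to $U$ and elements of $\Sigma$ to $W$. It satisfies $e$ if $\pi_e(\sigma(w))=\sigma(u)$. The \emph{value} of the instance is the largest probability with which a labeling satisfies a random edge.

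\begin{lemma}[Dinur and Steurer \cite{ds}]\label{lc}
For every constant $c>0$, given a Label Cover instance of size $N$ with alphabets of size at most $N$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-c}$.
\end{lemma}

\begin{lemma}[Koller and Megiddo \cite{km}]\label{small}
Fix $k$. Given rational probability distributions on $a$ sets, each of size at most $b$, one can compute in polynomial time a $k$-wise independent joint distribution with these marginals whose support has at most $(ab+1)^k$ points.
\end{lemma}

For linear forms $\ell_1,\dots,\ell_m$ on $\mathbb{R}^d$ and a positive integer $\nu$, define
$$
\omega=\min_{\|\bx\|=1}\max_k\ \nu\,\ell_k(\bx)^2 .
$$
We call the system \emph{normalized} if there is $\bt\in T$ such that
\begin{equation}\label{normalized}
\sum_k t_k\,\nu\,\ell_k(\bx)^2=\|\bx\|^2\qquad\text{for all }\bx\in\mathbb{R}^d .
\end{equation}
A normalized system has $\omega\ge1$ and $m\ge d$.

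\begin{lemma}[Linear forms]\label{forms}
Fix $0<\varepsilon<1$. Given a normalized system with integer coefficients, it is NP-hard to distinguish $\omega=1$ from $\omega\ge(2-\varepsilon)\ln m$. This holds with all numbers written in unary, with $d\ge2$, and with $m$ larger than any given constant.
\end{lemma}

\begin{proof}
Take an instance from Lemma \ref{lc} with $c=5$ and $N$ large. Replace each $w\in W$ by $\deg(w)$ copies. A random edge now means a uniform edge of the original graph, followed by a uniform copy of its endpoint in $W$. The value does not change, since for fixed labels on $U$ the same label is best for all copies of a vertex. The endpoint in $W$ of a random edge is now uniform.

Let $C$ be a large constant depending on $\varepsilon$. Let $R$ be the least power of $4$ with $R^2\ge C\ln N$. Then $M=R^8=O((\ln N)^4)$, so for large $N$ the value of the instance is either $1$ or at most $1/M$.

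\smallskip
\emph{The forms.} The variables are $\bx=(x_w(a))$, for $w\in W$ and $a\in\Sigma$. We write $\bx_w\in\mathbb{R}^\Sigma$ for the block of $w$, and set $\nu=|W|$. A random \emph{sketch} consists of the endpoint $u\in U$ of a random edge, together with three objects that are independent given $u$:
\begin{itemize}
\item pairwise independent edges $e_j=(u,w_j)$, $1\le j\le M$, each distributed as a random edge conditioned on $u$;
\item a map $h:\Gamma\to\{1,\dots,M\}$ with pairwise independent uniform values;
\item a map $\chi:\Sigma\to\{\pm1\}$ with $4$-wise independent uniform values.
\end{itemize}
By Lemma \ref{small} we can arrange that there are at most $N^{16}$ sketches of positive probability, and list them in polynomial time. Each sketch maps $\bx$ linearly to the array
$$
y_{ij}=\sum_{a\,:\,h(\pi_{e_j}(a))=i}\chi(a)\,x_{w_j}(a).
$$
Add to the family $\mathcal{F}$ of Lemma \ref{cover} the selector $\varphi_0(y)=\sum_i y_{i1}$. The forms $\ell_k$ are all the maps $\bx\mapsto\varphi(y)$, over all sketches and all selectors in this family. Their coefficients are integers of absolute value at most $M$. They can be listed in time $N^{O(1)}e^{O(R^2)}$, which is polynomial in $N$, and
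\begin{equation}\label{count}
\ln m\le\Big(\frac12+\frac{16}{C}+o(1)\Big)R^2 .
\end{equation}
By repeating forms we may assume that $m$ exceeds any given constant.

Since $\varphi_0(y)=\sum_a\chi(a)x_{w_1}(a)$, we have
\begin{equation}\label{column}
\E\big[\varphi_0(y)^2\mid w_1=w\big]=\|\bx_w\|^2 .
\end{equation}
The vertex $w_1$ is uniform in $W$, so $\nu\,\E\varphi_0(y)^2=\|\bx\|^2$. Thus the system is normalized.

\smallskip
\emph{Value $1$.} Let $\sigma$ satisfy every edge, and let $\bx_w$ be the coordinate vector of $\sigma(w)$. For every sketch and every $j$ we have $\pi_{e_j}(\sigma(w_j))=\sigma(u)$. Hence the only nonzero row of $y$ is row $h(\sigma(u))$, and its entries are $\pm1$. It follows that $|\ell_k(\bx)|\le1$ for all $k$. Since $\|\bx\|^2=\nu$, we get $\omega=1$.

\smallskip
\emph{Value at most $1/M$.} Let $\|\bx\|^2=\nu$. We claim that
\begin{equation}\label{claim}
\max_k|\ell_k(\bx)|\ge R-o(R).
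\end{equation}
If $\|\bx_w\|>R$ for some $w$, this follows from \eqref{column}. So assume $\|\bx_w\|\le R$ for all $w$. By Lemma \ref{cover}, it is enough to find one sketch whose array is spread.

For an edge $e=(u,w)$ and a vertex $u$, define measures on $\Gamma$ by
$$
\mu_e(b)=\sum_{a\,:\,\pi_e(a)=b}x_w(a)^2,\qquad \mu_u(b)=\E[\mu_e(b)\mid u].
$$
Each has total mass at most $R^2$. Label $u$ by an element that maximizes $\mu_u$. Label $w$ at random, giving each $a$ probability at least $x_w(a)^2/R^2$. This labeling satisfies a random edge with probability at least $R^{-2}\,\E\max_b\mu_u(b)$, and that probability is at most $1/M$. Therefore
\begin{equation}\label{collision}
\E\sum_b\mu_u(b)^2\le R^2\,\E\max_b\mu_u(b)\le\frac{R^4}{M}.
\end{equation}

Put $\mu_{ij}=\mu_{e_j}(h^{-1}(i))$. Averaging over $\chi$ alone gives $\E_\chi y_{ij}^2=\mu_{ij}$ and $\E_\chi y_{ij}^4\le3\mu_{ij}^2$. The first identity yields
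$$
\E\sum_i\rho_i=\frac1M\sum_j\E\|\bx_{w_j}\|^2=1 .
$$
The second, with the Cauchy--Schwarz inequality, yields
$$
\E\sum_i\rho_i^2\le\frac3{M^2}\sum_{j,j'}\E\sum_i\mu_{ij}\mu_{ij'} .
$$
The inner sum equals
$$
\sum_{b,b'\,:\,h(b)=h(b')}\mu_{e_j}(b)\,\mu_{e_{j'}}(b'),
$$
which is always at most $R^4$. We use this bound for the $M$ terms with $j=j'$. If $j\ne j'$, the pairs $b\ne b'$ contribute at most $R^4/M$ in expectation, because $h$ is pairwise independent. The pairs $b=b'$ also contribute at most $R^4/M$, by \eqref{collision} and the independence of $e_j$ and $e_{j'}$ given $u$. Altogether,
$$
\E\sum_i\rho_i^2\le\frac{9R^4}{M}=\frac9{R^4}.
$$
Hence some sketch satisfies
$$
\sum_i\big(\rho_i-R^3\rho_i^2\big)\ge1-\frac9R .
$$
Rows of mass greater than $R^{-3}$ contribute negatively to this sum, so the array of this sketch is spread. This proves \eqref{claim}.

We conclude that $\omega\ge(1-o(1))R^2$. By \eqref{count}, this is at least $(2-\varepsilon)\ln m$ when $C$, and then $N$, is large enough.
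\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
Take a system from Lemma \ref{forms} with $\varepsilon/2$ in place of $\varepsilon$. Let $n=2d$, and let $K\ge4/\varepsilon$ be an integer. For $\mathbf{f}=(\mathbf{f}',\mathbf{f}'')\in\mathbb{R}^d\times\mathbb{R}^d$, write $\bx=\mathbf{f}'-\mathbf{f}''$ and $\bz=\mathbf{f}'+\mathbf{f}''$. Define $\bL_k$ by
\begin{equation}\label{laplacians}
\mathbf{f}^\top\bL_k\mathbf{f}=\|\bP\mathbf{f}\|^2+\frac K2\Big(\nu\,\ell_k(\bx)^2+m\|\bP\bz\|^2\Big).
\end{equation}
This form vanishes on $\one$ and is at least $\|\bP\mathbf{f}\|^2$, so $\bL_k$ is a Laplacian. Since $d\ge2$, there is a nonzero $\mathbf{f}$ with $\bz=0$ and $\ell_k(\bx)=0$. Thus $\lambda_1(\bL_k)=1$.

For $\mathbf{f}\in X$ we have $\bP\bz=\bz$ and $\|\bx\|^2+\|\bz\|^2=2$. It follows that
$$
s_\cG=1+K\min(\omega,m).
$$
The vector $\bt$ in \eqref{normalized} gives $\lambda_\cG\ge1+K$. Put $s=1+K$. If $\omega=1$, then $s_\cG=\lambda_\cG=s$. If $\omega\ge(2-\varepsilon/2)\ln m$, then, as $m\ge2\ln m$,
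$$
s_\cG\ge K(2-\varepsilon/2)\ln m\ge(2-\varepsilon)(\ln m)\,s .
$$
\end{proof}

\begin{proof}[Proof of the Corollary]
The maximum of $\|\bx\|^2$ over the polytope $\{\bx:|\ell_k(\bx)|\le1\text{ for all }k\}$ is $\nu/\omega$. The coefficient vectors of the forms $\pm\ell_k$ make up a set of width $2\sqrt{\omega/\nu}$. Since $\ln(2m)=(1+o(1))\ln m$, the three hardness statements follow from Lemma \ref{forms}. Conversely, each problem asks for the minimum over unit vectors of the largest of at most $m$ positive semi-definite forms. The proof of Theorem \ref{thm1}, without the condition $\mathbf{Z}\one=0$, applies to any such forms.
\end{proof}

\section{Graph examples}\label{graphs}

\subsection{The normalization}\label{normalization}
Fix $\alpha\ge1$. Let $\bS_1,\dots,\bS_m$ be the matrices $\bD-\bA$ of \emph{disconnected} weighted graphs on $n$ vertices. The matrix $\bP$ is the ordinary Laplacian of the complete graph with weights $1/n$. Hence, for $K\ge1$, the matrix $\bP+K\bS_k$ is the ordinary Laplacian of a connected graph. Its smallest positive eigenvalue is $1$, because $\bS_k$ has a null vector orthogonal to $\one$. On $\one^\perp$ we have
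$$
K^{-\alpha}(\bP+K\bS_k)^\alpha=(\bS_k+K^{-1}\mathbf{I})^\alpha,
$$
which differs from $\bS_k^\alpha$ in norm by at most $\alpha(1+\|\bS_k\|)^{\alpha-1}/K$. By taking $K$ large, we see that it suffices to prove hardness for
\begin{equation}\label{unnormalized}
\min_{f}\max_k f^\top\bS_k^\alpha f,
\end{equation}
where $f$ ranges over the mean zero functions of any prescribed norm.

\subsection{Stars}
Let $A$ be a set of $a$ vertices, let $o\notin A$, and write $f_A$ for the mean of $f$ on $A$. The Laplacian $\bS$ of the star with center $o$ and leaves $A$ has the simple eigenvalue $a+1$. Its other nonzero eigenvalues equal $1$, and
$$
f^\top\bS^\alpha f=a(a+1)^{\alpha-1}\big(f_A-f(o)\big)^2+\sum_{v\in A}\big(f(v)-f_A\big)^2 .
$$
After rescaling the edge weights, this form becomes
\begin{equation}\label{star}
F_A(f)=\big(f_A-f(o)\big)^2+\mathrm{err}_A(f),\qquad 0\le\mathrm{err}_A(f)\le a^{-\alpha}\|f\|^2 .
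\end{equation}
When $\alpha>1$, a large star therefore measures essentially one linear form.

\begin{proof}[Proof of Theorem \ref{thm3}]
Take a system $\ell_k(\bx)=\sum_i c_{ki}x_i$ from Lemma \ref{forms}. Put $c=\max|c_{ki}|$ and $c_k=\sum_i|c_{ki}|$. Let $H$ and $Q$ be large integers, chosen below. The vertices are a point $o$ and $2d$ disjoint sets $C_i^+,C_i^-$, each of size $cQ$. For each nonzero form $\ell_k$, let $A_k$ contain $|c_{ki}|Q$ vertices of $C_i^{\operatorname{sign}(c_{ki})}$ for every $i$. We use the forms
\begin{enumerate}[\indent (a)]
\item $H$ times the sum of the variances of $f$ on the $2d$ sets $C_i^\pm$;
\item $H\,F_{C_i^+\cup C_i^-}(f)$, for each $i$;
\item $\nu c_k^2\,F_{A_k}(f)$, for each nonzero $\ell_k$.
\end{enumerate}
Each is $f^\top\bS^\alpha f$ for a disconnected graph. For (a) the graph is a union of cliques, whose Laplacian is a multiple of a projection. There are at most $m+d+1\le3m$ graphs. Each has a single edge weight, which can be rounded to a rational number with negligible relative error.

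Prescribe $\|f\|^2=2cQ$ in \eqref{unnormalized}. For $\bx\in\mathbb{R}^d$, let $f^{\bx}$ equal $0$ at $o$ and $\pm x_i$ on $C_i^\pm$. Then $f^\bx$ has mean zero, $\|f^\bx\|^2=2cQ\|\bx\|^2$, and the mean of $f^\bx$ on $A_k$ is $\ell_k(\bx)/c_k$. Testing with $f^\bx$ and using \eqref{star}, we find that \eqref{unnormalized} is at most
\begin{equation}\label{starupper}
\omega+2cQ^{1-\alpha}\Big(H+\nu\max_kc_k^2\Big).
\end{equation}

Conversely, suppose that all the forms are at most $m$ at an admissible $f$. Put $\eta=\sqrt{m/H}$, and let $a_i^\pm$ be the mean of $f$ on $C_i^\pm$. By (b), we have $|a_i^++a_i^--2f(o)|\le2\eta$. Since $f(o)+cQ\sum_i(a_i^++a_i^-)=0$, it follows that $|f(o)|\le\eta$, and then $|a_i^++a_i^-|\le4\eta$. Put $x_i=(a_i^+-a_i^-)/2$. Using (a), we obtain
$$
\|f-f^\bx\|^2\le\eta^2+cQ(\eta^2+8d\eta^2)\le10\,cdQ\,\eta^2 .
$$
Since $|A_k|\ge Q$, this gives
$$
\|\bx\|=1+O(\sqrt d\,\eta),\qquad
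c_k\big(f_{A_k}-f(o)\big)=\ell_k(\bx)+O(c_k\sqrt{cd}\,\eta).
$$
These errors do not depend on $Q$. If $H$ is a sufficiently large polynomial in the input size, then some form (c) is at least $(1-o(1))\omega$. So \eqref{unnormalized} is at least $(1-o(1))\min(\omega,m)$.

Finally, since $\alpha>1$, a polynomially large $Q$ makes \eqref{starupper} equal to $\omega+o(1)$. As $\ln(3m)=(1+o(1))\ln m$, the theorem follows from Lemma \ref{forms} with a smaller $\varepsilon$.
\end{proof}

\subsection{Ordinary Laplacians}
At $\alpha=1$ the error in \eqref{starupper} no longer decays, and we start from a different problem. The Small Set Expansion Hypothesis enters only through the following consequence.

\begin{lemma}[Manurangsi \cite{man}]\label{hyper}
Assume the Small Set Expansion Hypothesis. For every $\delta>0$, given a hypergraph $(W,\mathcal{E})$, it is NP-hard to distinguish the following cases.
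\begin{enumerate}[\indent (i)]
\item There is a bisection of $W$ each side of which contains at least $(1/2-\delta)|\mathcal{E}|$ hyperedges.
\item Every set of at most $|W|/2$ vertices contains at most $\delta|\mathcal{E}|$ hyperedges.
\end{enumerate}
\end{lemma}

We will measure the mean squared oscillation of a function on a hyperedge, a quantity familiar from work on vertex expansion \cite{lrv}. It is a maximum of exponentially many graph energies, and the task is to reduce their number.

\begin{proof}[Proof of Theorem \ref{thm4}]
Fix $\delta<1/100$, take a hypergraph of size $N$ from Lemma \ref{hyper}, and put $g=\lceil3\delta^{-1}\ln(|W|/\delta)\rceil$. The vertex set consists of $W$, of $\mathcal{E}$, of the triples $(\tau,i,w)$ with $\tau=(e_1,\dots,e_g)\in\mathcal{E}^g$ and $w\in e_i$, and of $Q$ copies $(e,j)$ of each hyperedge. Choose $Q$ so that the copies are at least a fraction $1-\delta$ of all vertices. With expectations denoting uniform averages, we use the forms
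\begin{enumerate}[\indent (a)]
\item $\frac14(f(v)-f(v'))^2$, for each pair of vertices;
\item $\frac1{4\delta g}\sum_{i=1}^g\big(f(e_i)-f(\tau,i,w_i)\big)^2$, for each $\tau$ and each choice of $w_i\in e_i$;
\item $\frac1\delta\,\E_{\tau,i}\sum_{w\in e_i}\big(f(\tau,i,w)-f(w)\big)^2$;
\item $\frac1\delta\,\E_{e,j}\big(f(e,j)-f(e)\big)^2$.
\end{enumerate}
These are energies of disconnected graphs, and the construction has size $N^{O(\log N)}$. By \S\ref{normalization} and homogeneity, it suffices to compare, in the two cases, the largest variance of a function at which all the forms are at most $1$.

In case (i), let $f$ equal $1$ on one side of the bisection and on the hyperedges it contains, and $-1$ on the other side and on its hyperedges. Let $f=0$ on the cut hyperedges, and let $f(e,j)=f(e)$. Call $\tau$ bad if more than $4\delta g$ of its entries are cut. At most a fraction $2\delta$ of the hyperedges are cut, so by the Chernoff bound at most a fraction $e^{-2\delta g/3}\le\delta/|W|$ of the tuples are bad. Set $f(\tau,i,w)=f(e_i)$ if $\tau$ is bad, and $f(\tau,i,w)=f(w)$ otherwise. Then all the forms are at most $1$, and $\Var f\ge1/2$.

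In case (ii), suppose that all the forms are at most $1$ at $f$. Choose $w(e)\in e$ to maximize $|f(e)-f(w)|$. Averaging (b) over $\tau$ with $w_i=w(e_i)$, and using (c), gives
$$
\E_e\big(f(e)-f(w(e))\big)^2\le10\delta .
$$
Let $\mu$ be a median of $f$ on $W$. All but a fraction $2\delta$ of the hyperedges contain a vertex with $f\le\mu$ and a vertex with $f\ge\mu$. For these, $|f(e)-\mu|\le|f(e)-f(w(e))|$. By (a), $|f-\mu|\le2$ everywhere. Hence $\E_e(f(e)-\mu)^2\le18\delta$, and (d) gives $\E_{e,j}(f(e,j)-\mu)^2\le38\delta$. Thus $\Var f\le42\delta$.

The two cases differ by a factor of at least $1/(84\delta)$, and $\delta$ is arbitrary.
\end{proof}

\section{Technical lemmas}\label{technical}

\subsection{A Gaussian lower tail bound}
The summands in the next lemma need not be small, so their sum need not be close to a Gaussian. Small variances are enough to make its tail almost as heavy on the exponential scale. The proof is Cram\'er's change of measure.

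\begin{lemma}\label{tail}
Let $r$ be sufficiently large. Let $Y_i$ be finitely many independent symmetric random variables with $|Y_i|\le1$ and $\sigma_i^2=\E Y_i^2\le r^{-4}$. Suppose that $1-11r^{-2}\le\sum_i\sigma_i^2\le1$. Then $S=\sum_iY_i$ satisfies
$$
\mathbb{P}\big(S\ge r-2\sqrt r\big)\ge2\exp\big(-r^2/2-5r^{3/2}\big).
$$
\end{lemma}

\begin{proof}
Let $\psi_i(\theta)=\ln\E\cosh(\theta Y_i)$, and let $\psi=\sum_i\psi_i$, so that $\psi(\theta)=\ln\E e^{\theta S}$. For $\theta>0$ put $a_i=\E[\theta Y_i\sinh(\theta Y_i)]$. The inequalities $z\sinh z\ge2(\cosh z-1)\ge z^2$ give $\E\cosh(\theta Y_i)\le1+a_i/2$ and $a_i\ge\theta^2\sigma_i^2$. Therefore
$$
\theta\psi_i'(\theta)\ge\frac{a_i}{1+a_i/2}\ge\frac{\theta^2\sigma_i^2}{1+\theta^2\sigma_i^2/2}.
$$
For $0\le\theta\le2r$, it follows that $\psi'(\theta)\ge\kappa\theta$ with $\kappa=1-13r^{-2}$. Hence there is $\theta\in(0,2r]$ with $\psi'(\theta)=r$, and
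\begin{equation}\label{rate}
\theta r-\psi(\theta)\le\theta r-\frac{\kappa\theta^2}{2}\le\frac{r^2}{2\kappa}\le\frac{r^2}2+7 .
\end{equation}

Let $\mathbb{Q}$ be the probability measure with density $e^{\theta S-\psi(\theta)}$. Under $\mathbb{Q}$ the $Y_i$ are independent and $S$ has mean $r$. Since $\cosh z\le1+|\sinh z|$ and $|Y_i|\le1$,
$$
\E_{\mathbb{Q}}Y_i^2=\frac{\E[Y_i^2\cosh(\theta Y_i)]}{\E\cosh(\theta Y_i)}\le\sigma_i^2+\psi_i'(\theta).
$$
So the variance of $S$ under $\mathbb{Q}$ is at most $1+r$. By Chebyshev's inequality, $\mathbb{Q}(|S-r|\le2\sqrt r)\ge1/2$. Changing back to $\mathbb{P}$ gives
$$
\mathbb{P}\big(|S-r|\le2\sqrt r\big)\ge\tfrac12\exp\big(\psi(\theta)-\theta r-4r^{3/2}\big),
$$
and the lemma follows from \eqref{rate}.
\end{proof}

\subsection{Proof of the covering lemma}
We must construct the selectors deterministically without losing the constant in the exponent. We split the rows into intervals and combine small hitting sets, in the manner of \cite{nss,rabani}. The hitting sets come from the following generator.

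\begin{lemma}[Nisan \cite{nisan}]\label{prg}
For positive integers $M\ge2$, $k$, $B$, and $0<\delta<1$, there is a map $G:\{0,1\}^l\to(\{0,1\}^k)^M$ with
$$
l=O\big(\log M\,(k+\log(BM/\delta))\big),
$$
computable in time polynomial in $l$ and $M$, with the following property. Every read-once branching program of width $B$ that reads the $M$ symbols in order accepts a uniform string, and the image under $G$ of a uniform seed, with probabilities that differ by at most $\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{cover}]
The family is $\mathcal{F}=\mathcal{F}_1\cup\mathcal{F}_2$. The first part consists of all selectors that use at most $R^{3/2}$ rows. It has at most $(2M^2+1)^{R^{3/2}}=e^{o(R^2)}$ members.

To define the second part, put
$$
p=\exp\big(-R/2-5R^{3/4}\big),\qquad q=\lceil4R/p\rceil .
$$
A sign and a column together form a symbol of $k=\log_2(2M)$ bits. Apply Lemma \ref{prg} with $B=3RM^3$ and $\delta=p/2$. Each seed then chooses a sign and a column in every row, and the seed length is $l=O(R\log R)$. By padding, we may assume $2^l\ge q$. Identify the seeds with the field of $2^l$ elements, and fix distinct elements $\zeta_1,\dots,\zeta_q$.

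A member of $\mathcal{F}_2$ is specified by two field elements $\beta,\gamma$, by $R$ consecutive intervals of rows $I_1,\dots,I_R$ starting at row $1$, and by indices $n_1,\dots,n_R\in\{1,\dots,q\}$. On the rows of $I_b$ it makes the choices given by the seed $\beta\zeta_{n_b}+\gamma$, and it omits all other rows. Thus
$$
|\mathcal{F}_2|\le2^{2l}M^Rq^R=\exp\big(R^2/2+o(R^2)\big),
$$
and $\mathcal{F}$ can be listed in time $e^{O(R^2)}$.

Now let $y$ be spread. If some entry exceeds $R$ in absolute value, or if at least $R^{3/2}$ rows contain an entry that exceeds $R^{-1/2}$ in absolute value, then some $\varphi\in\mathcal{F}_1$ has $\varphi(y)\ge R$. Assume that neither happens. Call a row \emph{good} if its mass is at most $R^{-3}$ and its entries are at most $R^{-1/2}$ in absolute value. The good rows have total mass at least
$$
1-9/R-R^{3/2}R^{-3}\ge1-10/R .
$$
Go through the rows in order, and end an interval as soon as its good rows have mass at least $(1-11/R)/R$. Each interval exceeds this amount by at most $R^{-3}$, so we obtain $R$ intervals $I_1,\dots,I_R$.

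Choose a uniform sign and a uniform column independently in each row, and let $S_b$ be the sum of the signed entries chosen in $I_b$. The entries chosen in the good rows of $I_b$, multiplied by $\sqrt R$, satisfy the hypotheses of Lemma \ref{tail} with $r=\sqrt R$. The contribution of the other rows is independent of these and symmetric, so it is nonnegative with probability at least $1/2$. Hence
$$
\mathbb{P}\big(S_b\ge1-2R^{-1/4}\big)\ge p .
$$

Round the entries of $y$ to the nearest multiples of $M^{-2}$. This changes $S_b$ by at most $1/M$. Since all entries are at most $R$ in absolute value, the rounded partial sums take at most $3RM^3$ values. So a branching program of width $B$ can test whether the rounded sum over $I_b$ is at least $1-2R^{-1/4}-1/M$. By Lemma \ref{prg}, at least a fraction $p/2$ of the seeds give
\begin{equation}\label{goodseed}
S_b\ge1-2R^{-1/4}-2/M .
\end{equation}

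For uniform $\beta$ and $\gamma$, the $q$ seeds $\beta\zeta_n+\gamma$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none of them satisfies \eqref{goodseed} for a given $b$ is at most $2/(pq)\le1/(2R)$. So there is a pair $\beta,\gamma$ for which every interval $I_b$ has a successful index $n_b$. The corresponding $\varphi\in\mathcal{F}_2$ satisfies $\varphi(y)\ge R-2R^{3/4}-1$.
\end{proof}

\section{Comments and Remarks}

\subsection{Other normalizations}
The energies may also be normalized by the average positive eigenvalue instead of $\lambda_1$, as suggested in \cite{cms}. The threshold does not change. In \eqref{laplacians}, replace the coefficient $m$ of $\|\bP\bz\|^2$ by rational numbers $m_k\ge m$ chosen so that all the $\bL_k$ have the same trace. The two cases of Theorem \ref{thm2} are unaffected, and the two normalizations now differ by a factor that does not depend on $k$.

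\subsection{The role of multiplicity}
In the first case of Theorem \ref{thm2}, an optimal $\bt$ is known in advance: it is the vector in \eqref{normalized}. The common variable is an eigenvector of $\bL_\bt$ with eigenvalue $\lambda_1(\bL_\bt)$, exactly as in the theorem of \cite{cms}. The only difference is that this eigenvalue has multiplicity $n/2$. The whole difficulty lies in choosing a vector in a known eigenspace.

\subsection{Summary and discussion}
For Laplacians in the generality of \cite{cms}, and for the powers $(\bD-\bA)^\alpha$ with rational $\alpha>1$, the best factor attainable in polynomial time is $(2+o(1))\ln m$, unless $\mathrm{P}=\mathrm{NP}$. The eigenvalue method attains it, and so the loss described in \S\ref{example} cannot be avoided.

The case $\alpha=1$ remains open beyond Theorem \ref{thm4}. Ordinary graph energies do not increase when a function is truncated, which gives an algorithm options that it does not have for general quadratic forms. We do not claim that $2\ln m$ is the threshold there. It would be interesting to determine that threshold, and to prove Theorem \ref{thm4} assuming only $\mathrm{P}\ne\mathrm{NP}$.

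\end{document}
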